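# The Convergence Speed of the Douglas-Rachford Method in Finite Dimensions, with Application to Distributed GNE Seeking

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The residual of the Douglas-Rachford method, like that of any firmly nonexpansive iteration with a fixed point, is $o(k^{-1/2})$. We show that in $\mathbb R^d$ it can stay near this bound only rarely. After a transient, the classical bound is tight within a factor $\delta$ on at most $\lfloor d/2\rfloor$ time windows, whose endpoint ratios are polynomial in $d/\delta$. It follows that the second differences of the iterates are summable. The supremum of the exponents $\alpha$ for which the residual is always $o(k^{-\alpha})$ along a subsequence equals $\frac12+(1+o(1))\frac{\ln d}{d}$ as $d\to\infty$. Along the full sequence, $o(k^{-1/2})$ cannot be improved even in the plane. We apply these results to the distributed generalized Nash equilibrium (GNE) seeking algorithm of Huang and Hu. Under their monotonicity condition, the disagreement among the players' estimates, averaged over the two half-steps, is summable, and two-player games show that the order $\ln d/d$ is exact. For strongly monotone games with a Lipschitz and continuously differentiable pseudogradient, a large enough penalty gives the rate $o(1/k)$.**

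## I. Introduction

In a generalized Nash equilibrium problem (GNEP), several players minimize their own costs under shared resource constraints [2]. When each player hears only from its neighbors, it can keep estimates of the others' decisions, and an equilibrium can be found by operator splitting in the enlarged space [3], [4]. The work [1] does this with the Douglas-Rachford (DR) method [7]. It proves convergence under two alternative conditions and leaves the convergence speed open. Linear rates are known for other GNE algorithms under strong monotonicity and further conditions on the constraints [5], [6].

Under the first condition of [1], the algorithm iterates a firmly nonexpansive map. The residual $v_k=w_k-w_{k+1}$ of such an iteration satisfies $\|v_k\|\le R/\sqrt{k+1}$, where $R$ is the initial distance to a fixed point [9], and $\|v_k\|=o(k^{-1/2})$ [10]. Two kinds of lower bound are known. The planar example in [11] changes with the number of iterations. The example in [10] is a single problem with $\|v_k\|\ge ck^{-\alpha}$ for all $k$, for any chosen $\alpha>1/2$, but it is infinite-dimensional. Neither tells us how slowly one fixed game can be solved.

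Faster rates follow from error bounds [12], [13] or from changing the iteration [15]. Proximal sequences of convex functions have finite length in finite dimensions [14], but that result does not cover the rotations present in primal-dual problems. To our knowledge, no improvement on the Hilbert space rate was known for general firmly nonexpansive maps on $\mathbb R^d$, $d\ge2$.

The design in [1] suggests what to look for. It attaches a multiplier to each edge to make the decision estimates agree. We show that the disagreement is then bounded by the *second* difference $v_k-v_{k+1}$ of the iterates. This raises the question of whether second differences are summable. We prove the following.

1. In $\mathbb R^d$, a firmly nonexpansive iteration with a fixed point has at most $\lfloor d/2\rfloor$ slow windows after a transient, and $\sum_k\|v_k-v_{k+1}\|\le C\sqrt{d\ln(2d)}\,R$. The number of windows is optimal, and the bound on the sum is optimal up to a factor of order $\sqrt{\ln d}$ (Theorem 1).
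2. The best exponent guaranteed along a subsequence is $\frac12+(1+o(1))\frac{\ln d}{d}$. For $d\ge 2$, nothing better than $o(k^{-1/2})$ is guaranteed along the full sequence (Theorem 2).
3. These upper bounds hold for the algorithm of [1] under its first condition, and the algorithm has slow orbits with the same order $\ln d/d$ (Theorem 3). Under a slightly strengthened form of its second condition, the residual is $o(1/k)$ (Theorem 4).

The main idea is that a bounded orbit which keeps its speed for a long time must turn, and so occupies a plane. The much slower later iterates act almost like fixed points, which forces their own planes to be nearly orthogonal to this one. This is related to the classical fact that a Fejér monotone sequence has finite length when its target set has interior points [8, Ch. 5]. Our linear examples are direct sums of rotations, as in [10]. Our nonlinear examples reuse each plane infinitely often.

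*Basic Notations:* We write $[a;b]$ for a vertical stack, $\mathrm{blkd}$ for a block diagonal matrix, $N_S$ for the normal cone of $S$, and $\mathbb N=\{0,1,\dots\}$. For $\Phi\succ0$, $\langle a,b\rangle_\Phi=\langle\Phi a,b\rangle$. Unless stated otherwise, $C$ and $c$ are positive absolute constants, while $K$ may depend on the problem and on the algorithm's parameters. Their values may change from line to line.

## II. Problem Formulation

### A. Game Formulation and GNE

Player $i\in\{1,\dots,N\}$ minimizes $J_i(x_i;x_{-i})$ over $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$, subject to $Ax=\sum_jA_jx_j\le b\in\mathbb R^m$. Let $n=\sum_in_i$ and $\Omega=\prod_i\Omega_i$. The pseudogradient is $F(x)=[\partial_{x_i}J_i(x_i;x_{-i})]_i$. We seek a variational GNE, described by
$$
0\in F(x)+A^T\lambda+N_\Omega(x),\qquad 0\in b-Ax+N_{\mathbb R^m_+}(\lambda). \tag{1}
$$

**Assumption 1.** *(Convexity and Solvability) Each $\Omega_i$ is closed and convex. For every $x_{-i}$, the function $J_i(\cdot\,;x_{-i})$ is proper, lower semicontinuous and convex, and the relative interiors of its domain and of $\Omega_i$ meet. The feasible set satisfies Slater's condition, and (1) has a solution.*

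### B. Networked Game Formulation

**Assumption 2.** *(Connectivity) The players communicate over a connected graph with $E$ arbitrarily oriented edges and no self-loops.*

Let $B$ be the incidence matrix, $L=BB^T$, and $\sigma_1$ the smallest positive eigenvalue of $L$. Put $B_n=B\otimes I_n$, and define $B_m,L_n,L_m$ likewise.

Player $i$ holds a multiplier $\lambda_i\in\mathbb R^m$ and a vector $y_i\in\mathbb R^n$ containing its decision $y_i^i$ and its estimates $y_i^{-i}$. Their stacks are $\boldsymbol\lambda$ and $\boldsymbol y$. The matrix $\mathcal R$ selects the decisions, so that $\mathcal R\boldsymbol y=[y_i^i]_i$ and $(\mathbf 1^T\otimes I_n)\mathcal R^T=I_n$. The extended pseudogradient is $\mathcal F(\boldsymbol y)=[\partial_{y_i^i}J_i(y_i^i;y_i^{-i})]_i$.

The edges carry multipliers $\boldsymbol\mu\in\mathbb R^{En}$ and $\boldsymbol z\in\mathbb R^{Em}$. Finally, $\Lambda=\mathrm{blkd}(A_1,\dots,A_N)$ and $\boldsymbol b=[b_i]_i$, where $\sum_ib_i=b$.

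## III. The Distributed DR Algorithm

### A. Zero-finding Problem

We recall the construction of [1]. For $\omega=[\boldsymbol y;\boldsymbol\lambda;\boldsymbol\mu;\boldsymbol z]$ and penalties $\rho_\mu,\rho_z>0$, let
$$
\mathcal C\omega=\begin{bmatrix}\mathcal R^T(\mathcal F(\boldsymbol y)+N_\Omega(\mathcal R\boldsymbol y))\\ N_{\mathbb R_+^{Nm}}(\boldsymbol\lambda)+\boldsymbol b\\0\\0\end{bmatrix},\qquad
\mathcal B=\frac12\begin{bmatrix}\rho_\mu L_n&(\Lambda\mathcal R)^T&B_n&0\\-\Lambda\mathcal R&\rho_zL_m&0&B_m\\-B_n^T&0&0&0\\0&-B_m^T&0&0\end{bmatrix}.
$$
Set $\mathcal A=\mathcal C+\mathcal B$ and $\mathcal T=\mathcal A+\mathcal B$. By [1, Th. 1], $\mathcal T$ has a zero, and at every zero the local copies agree and solve (1).

### B. Operator Splitting

Let $\boldsymbol\tau_1,\dots,\boldsymbol\tau_4$ be positive diagonal step-size matrices, with one scalar per player or edge, small enough that
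$$
\Phi=\mathrm{blkd}(\boldsymbol\tau_1,\dots,\boldsymbol\tau_4)^{-1}-\frac12\begin{bmatrix}\rho_\mu L_n&(\Lambda\mathcal R)^T&B_n&0\\ \Lambda\mathcal R&\rho_zL_m&0&B_m\\ B_n^T&0&0&0\\0&B_m^T&0&0\end{bmatrix}\succ0 .
$$

**Algorithm 1** (from [1]). Choose $w_0$ and iterate
$$
\omega_k=(\Phi+\mathcal A)^{-1}\Phi w_k,\qquad \omega_k'=(\Phi+\mathcal B)^{-1}\Phi(2\omega_k-w_k),\qquad w_{k+1}=w_k+\omega_k'-\omega_k .
$$

The matrix $\Phi+\mathcal B$ is lower triangular with positive diagonal. Both half-steps are therefore well defined, and they consist of local proximal steps and exchanges between neighbors.

Put $v_k=w_k-w_{k+1}$ and $r_k=(\Phi+\mathcal B)v_k$. The index $*$ refers to a zero $\omega_*=\omega'_*$ of $\mathcal T$, with $v_*=r_*=0$ and $\Phi w_*=(\Phi-\mathcal B)\omega_*$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, and let $k,l\in\mathbb N\cup\{*\}$. Then*
$$
\boldsymbol g_k:=r_k-2\mathcal B\omega_k\in\mathcal C\omega_k,\qquad \Phi w_k=(\Phi-\mathcal B)\omega_k+r_k. \tag{2}
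$$
*If a hat denotes the value at $k$ minus the value at $l$, then*
$$
\langle\hat v,\hat w\rangle_\Phi=\|\hat v\|_\Phi^2+\langle\hat{\boldsymbol g}+\mathcal B\hat\omega,\hat\omega\rangle+\langle\mathcal B\hat\omega',\hat\omega'\rangle. \tag{3}
$$
*Moreover, $B_n\boldsymbol\mu_k$ is a fixed linear function of $r_k$, and for $k\in\mathbb N$,*
$$
\|B_n^T(\boldsymbol y_k+\boldsymbol y_k')\|\le K\|v_k-v_{k+1}\|_\Phi. \tag{4}
$$

*Proof.* See Appendix A. □

By (2), $r_k\in\mathcal T\omega_k$. Thus $r_k$ measures the violation of the equilibrium and consensus conditions, and its norm is equivalent to that of $v_k$.

## IV. Convergence Results

### A. General Orbits

**Definition 1.** *A firm orbit in a Euclidean space is a sequence $(w_k)_{k\in\mathbb N}$ together with a point $w_*$ such that, with $v_k=w_k-w_{k+1}$ and $v_*=0$,*
$$
\Gamma_{kl}:=\langle v_k-v_l,w_k-w_l\rangle\ge\|v_k-v_l\|^2\qquad\text{for all }k,l\in\mathbb N\cup\{*\}.
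$$

Every orbit of a firmly nonexpansive map with a fixed point $w_*$ is a firm orbit. This covers the DR method for any two maximally monotone operators whose sum has a zero [8, Ch. 26], and in particular the proximal-point algorithm.

Let $R=\|w_0-w_*\|$, which we assume positive, and use the convention $*+i=*$. One step decreases $\|w_k-w_l\|^2$ by $2\Gamma_{kl}-\|v_k-v_l\|^2\ge\Gamma_{kl}$. Hence $\|w_{k+i}-w_{l+i}\|$ is nonincreasing in $i$, and
$$
\sum_{i\ge0}\Gamma_{k+i,l+i}\le\|w_k-w_l\|^2. \tag{5}
$$
In particular, $\|v_k\|$ is nonincreasing, and
$$
\sum_{k\ge0}\|v_k\|^2\le R^2,\qquad \sum_{i\ge k}\|v_i-v_{i+1}\|^2\le\|v_k\|^2. \tag{6}
$$

For $j\in\mathbb N$, the $j$th *stage* is the interval of indices
$$
I_j=\{k:\ \epsilon_jR/2<\|v_k\|\le\epsilon_jR\},\qquad \epsilon_j=2^{-j}.
$$
Let $t_j=|I_j|$ and $a_j=\epsilon_j\sqrt{t_j}$. By (6),
$$
\sum_ja_j^2\le4. \tag{7}
$$
The next lemma is the only place where the upper bounds of this subsection use the dimension. Throughout, $h=\lfloor d/2\rfloor$.

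**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For a firm orbit in dimension $d$, let $\mathcal J\subset\mathbb N$ be such that, for $i,j\in\mathcal J$,*
$$
a_i^2a_j^2\sqrt{t_i}\ge C_0d^2\quad(i\le j),\qquad \epsilon_i\sqrt{t_j}\ge C_0d^2\quad(i<j). \tag{8}
$$
*Then $|\mathcal J|\le h$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Every firm orbit in dimension $d$ satisfies (a) and (b).*

*(a) Let $0<\delta\le1$ and $P=Cd^4\delta^{-16}$. The set $\{k>P:\|v_k\|\ge\delta R/\sqrt k\}$ is covered by $h$ intervals of the form $[s,Ps]$.*

*(b) We have*
$$
\sum_{k\ge0}\|v_k-v_{k+1}\|+\sum_{k\ge0}\frac{\|v_k\|}{\sqrt{k+1}}\le C\sqrt{d\ln(2d)}\;R .
$$

*(c) Let $d\ge2$ and $\delta=1/(2\sqrt h)$. Then $h-1$ intervals do not suffice in (a), for any value of $P$ independent of the orbit. Also, the first sum in (b) can be at least $\sqrt h\,R/4$. Both statements hold for linear firmly nonexpansive maps.*

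*Proof.* See Appendix C for (a) and (b), and Section V-A for (c). □

**Remark 1.** *Apply (a) to the indices $k\le s$ with $\delta=s^{-\vartheta}$, and let $s\to\infty$. It follows that the indices with $\|v_k\|\ge Rk^{-1/2-\vartheta}$ have upper logarithmic density at most $16d\vartheta$. Thus a polynomial improvement holds at most time scales.*

Let $\alpha_d$ be the supremum of the numbers $\alpha$ such that $\liminf_kk^\alpha\|v_k\|=0$ for every orbit of every firmly nonexpansive map on $\mathbb R^d$ with a fixed point. Define
$$
\bar\alpha(h)=\frac{(h+1)^{1+1/h}}{2h}.
$$

**Theorem 2.** *Let $d\ge2$.*

*(a) If $\alpha>\frac12$ and $(2\alpha-1)\big(1+(2\alpha)^h\big)<\frac12$, then every firm orbit in dimension $d$ satisfies $\liminf_kk^\alpha\|v_k\|=0$.*

*(b) Some firmly nonexpansive map on $\mathbb R^d$ with a fixed point has an orbit with $\inf_{k\ge1}k^{\bar\alpha(h)}\|v_k\|>0$.*

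*(c) For every positive sequence $\delta_k\to0$, some firmly nonexpansive map on $\mathbb R^2$ with a fixed point has an orbit with $\limsup_k\sqrt k\,\|v_k\|/\delta_k=\infty$.*

*Consequently, as $d\to\infty$,*
$$
\alpha_d=\frac12+\frac{\ln d+O(\ln\ln d)}{d}. \tag{9}
$$

*Proof.* See Appendix C for (a), and Section V-B for (b) and (c). For large $h$, the choice $2\alpha-1=\frac1h\ln\frac{h}{3\ln h}$ gives $(2\alpha-1)(2\alpha)^h\le\frac13$ and $2\alpha-1<\frac16$, so (a) applies. Also $\bar\alpha(h)=\frac12+\frac{\ln h+O(1)}{2h}$. These two bounds give (9). □

### B. Consequences for GNE Seeking

**Assumption 3.** *(Condition A) The operator $\mathcal R^T\mathcal F+\frac{\rho_\mu}2L_n$ is monotone.*

**Assumption 4.** *(Condition B) The map $F$ is continuously differentiable, $\eta$-strongly monotone and $\theta_1$-Lipschitz on $\mathbb R^n$. The map $\mathcal F$ is $\theta_2$-Lipschitz, and $\rho_\mu>\frac2{\sigma_1}\big(\frac{(\theta_1+\theta_2)^2}{4\eta}+\theta_2\big)$.*

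Condition A follows from the hypotheses of [1, Th. 2]. Condition B adds continuous differentiability and a strict inequality to those of [1, Th. 3].

**Theorem 3.** *(a) Under Assumptions 1–3, Algorithm 1 generates a firm orbit for $\langle\cdot,\cdot\rangle_\Phi$ in dimension $d=(N+E)(n+m)$. Hence Theorems 1(a), 1(b) and 2(a) apply, and*
$$
\sum_{k\ge0}\|B_n^T(\boldsymbol y_k+\boldsymbol y_k')\|<\infty. \tag{10}
$$

*(b) For every $m\ge1$, there is a two-player game with $m$ constraints and $d=12m$, satisfying Assumptions 1–3, on which Algorithm 1 has an orbit with $\inf_{k\ge1}k^{\bar\alpha(m)}\|r_k\|>0$.*

*(c) For every positive sequence $\delta_k\to0$, there is a two-player game with one constraint, satisfying Assumptions 1–3, on which Algorithm 1 has an orbit with $\limsup_k\sqrt k\,\|r_k\|/\delta_k=\infty$.*

*In (b) and (c), the constraint matrices are those of Section V-B. The penalties and step sizes may be fixed in advance, subject to $\Phi\succ0$.*

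*Proof.* Under Condition A, both $\mathcal A$ and $\mathcal B$ are monotone. Thus (3) gives a firm orbit, and (4) with Theorem 1(b) gives (10). See Section V-B for (b) and (c). □

**Theorem 4.** *Under Assumptions 1, 2 and 4, every orbit of Algorithm 1 satisfies $\|r_k\|=o(1/k)$ and (10).*

*Proof.* See Appendix D. □

## V. Case Study: Slow Orbits and Slow Games

### A. Linear Examples

Identify $\mathbb R^{2h}$ with $\mathbb C^h$. Here and below, an unused coordinate is added when $d$ is odd. Fix an even integer $Q\ge2$, and let $T$ divide the $j$th coordinate by $1+\mathrm iQ^{-j/2}$. This is the resolvent of a skew-symmetric matrix. Start with all coordinates equal to $R/\sqrt h$.

The $j$th coordinates of $v_k$ and $v_k-v_{k+1}$ have moduli
$$
\frac R{\sqrt h}Q^{-j/2}(1+Q^{-j})^{-(k+1)/2}\qquad\text{and}\qquad \frac R{\sqrt h}Q^{-j}(1+Q^{-j})^{-(k+2)/2}.
$$
Since $(1+1/s)^{s+1}\le4$ for $s\ge1$, we get $\|v_k\|\ge R/(2\sqrt{hk})$ at $k=Q,\dots,Q^h$. When $Q>P$, these indices need $h$ intervals. Each of the disjoint ranges $Q^j/2\le k<Q^j$ contributes at least $R/(4\sqrt h)$ to $\sum_k\|v_k-v_{k+1}\|$. This proves Theorem 1(c).

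With infinitely many coordinates and initial values $1/j$, the same computation shows that second differences need not be summable in a Hilbert space.

### B. Reusing a Plane

Let $\bar\xi$ denote the projection of $\xi\in\mathbb R$ onto $[-1,1]$, and define
$$
H_0(\xi,\ell)=\xi\ell-\bar\xi\,\bar\ell+(|\xi|-1)_+-(|\ell|-1)_+ .
$$
The function $H_0-\xi\ell$ has successive slopes $-1,-\bar\ell,1$ in $\xi$, and $1,-\bar\xi,-1$ in $\ell$. Thus $H_0$ is convex-concave, vanishes on $[-1,1]^2$, and differs from $\xi\ell$ by a function that is $1$-Lipschitz in each variable.

Take positive frequencies with $\beta_1\le1/2$ and $\beta_{j+1}\le\beta_j/2$, and positive radii with $\varrho_{j+1}=\beta_j\varrho_j$. For $\chi=(\xi,\ell)$, put
$$
H(\chi)=\sum_{j\ge1}\beta_j\varrho_{j+1}^2H_0(\chi/\varrho_{j+1}),\qquad M=\partial_\xi H\times\partial_\ell(-H).
$$
The function $H$ is finite and convex-concave, so $M$ is maximally monotone [17, Cor. 37.5.2].

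On the disc $\|\chi\|<\varrho_j$, the terms with index below $j$ vanish. There, every $\zeta\in M\chi$ lies within $3\beta_j\varrho_{j+1}$ of $(\sum_{i\ge j}\beta_i)(\ell,-\xi)$. In particular $M0=\{0\}$, and for $\|\chi\|<\varrho_j$,
$$
\beta_j\|\chi\|-3\beta_j^2\varrho_j\le\|\zeta\|\le5\beta_j\|\chi\|,\qquad \langle\zeta,\chi\rangle\le3\beta_j^2\varrho_j^2. \tag{11}
$$
For the upper bound on $\|\zeta\|$, use the index $i\ge j$ with $\varrho_{i+1}\le\|\chi\|<\varrho_i$.

We consider two iterations.

* The proximal-point iteration $T=(I+M)^{-1}$ on $\mathbb R^2$.
* Algorithm 1 for two players joined by one edge. Player 1 chooses $(\xi,\psi)\in\mathbb R^2$ and player 2 chooses $x_2\in\mathbb R$. The only constraint is $\psi\le0$, with $b_1=b_2=0$. The costs are
$$
J_1=G(\xi,\psi)-\psi,\qquad J_2=\tfrac12x_2^2,\qquad\text{where } G(\xi,\psi)=\sup_\ell\{H(\xi,\ell)-\ell\psi\}. \tag{12}
$$

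The function $G$ is proper, lower semicontinuous and convex. By [17, Th. 37.5],
$$
(f,-\ell)\in\partial G(\xi,\psi)\iff(f,-\psi)\in M(\xi,\ell). \tag{13}
$$
Hence $x=0$, $\lambda=1$ solves (1). The costs are uncoupled, so the operator in Condition A is maximally monotone for every $\rho_\mu$. The slowness in this game comes from the primal-dual dynamics alone.

**Lemma 3.** *There are $c,\varrho_1>0$, depending only on the algorithm's parameters, with the following property. Whenever $\beta_1\le c$, each of the two iterations has an orbit such that*
$$
\|v_k\|\ge c\,\beta_1\beta_2\cdots\beta_j\qquad\text{for all }j\ge1\text{ and }k\le c\beta_j^{-2}.
$$

*Proof.* See Appendix E. □

*Proof of Theorems 2(c) and 3(c).* Let $k_j=\lfloor c\beta_j^{-2}\rfloor$. For small $\beta_j$, Lemma 3 bounds $\sqrt{k_j}\|v_{k_j}\|$ below by a fixed multiple of $\beta_1\cdots\beta_{j-1}$. Choose each $\beta_j$ in turn so small that $\delta_{k_j}\le\beta_1\cdots\beta_{j-1}/j$. □

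*Proof of Theorems 2(b) and 3(b).* Let $\gamma=(h+1)^{1/h}$. Distribute the frequencies $\exp(-\gamma^j)$, $j\ge j_0$, cyclically among $h$ copies of the construction. Take $j_0$ large enough for Lemma 3 to apply to each copy. In the direct sum, the copy containing the $j$th frequency gives
$$
\|v_k\|\ge c\exp\Big(-\frac{\gamma^j}{1-\gamma^{-h}}\Big)\qquad\text{for }k\le c\exp(2\gamma^j).
$$
Given a large $k$, take the least admissible $j$. Then $\exp(2\gamma^{j-1})<k/c$, so $\|v_k\|\ge c\,(k/c)^{-\alpha}$ with
$$
\alpha=\frac{\gamma}{2(1-\gamma^{-h})}=\bar\alpha(h).
$$
For the game, use $m$ copies in place of $h$, and let each player minimize the sum of its $m$ costs. Algorithm 1 then runs separately on each copy. Here $n=3m$ and $N+E=3$, so $d=12m$. □

**Remark 2.** *Since $\bar\alpha(4)<0.94$, there is an orbit in $\mathbb R^8$ with $k\|v_k\|\to\infty$. Taking $\delta_k=k^{-1/4}$ in Theorem 2(c) gives a planar orbit of infinite length. Thus the second differences in Theorem 1(b) cannot be replaced by first differences.*

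## VI. Conclusion and Future Directions

Finite dimension limits how often the DR method can be slow, without any error bound or smoothness. For the algorithm of [1], this yields summable disagreement and the order of the gain over the exponent $1/2$ under Condition A. Under Condition B, the residual is $o(1/k)$. Two gaps remain. We do not know whether the factor $\sqrt{\ln(2d)}$ in Theorem 1(b) is needed, and we have determined $\alpha_d$ only asymptotically. It would also be useful to know whether $d$ in Theorem 3(a) can be replaced by a multiple of the number of shared constraints.

## Appendix

### A. Proof of Lemma 1

The first half-step gives $\Phi(w_k-\omega_k)=\boldsymbol g_k+\mathcal B\omega_k$ for some $\boldsymbol g_k\in\mathcal C\omega_k$. Since $v_k=\omega_k-\omega_k'$, the second gives
$$
\Phi v_k=\boldsymbol g_k+\mathcal B(\omega_k+\omega_k'). \tag{14}
$$
Both relations also hold at $*$, and they imply (2). Furthermore,
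$$
\langle\hat v,\hat w-\hat v\rangle_\Phi=\langle\Phi\hat v,\hat\omega'\rangle+\langle\hat v,\hat{\boldsymbol g}+\mathcal B\hat\omega\rangle .
$$
Substituting (14) proves (3).

Write $x=\mathcal R\boldsymbol y$. For some $\boldsymbol f\in\mathcal F(\boldsymbol y)$, $\nu\in N_\Omega(x)$ and $\boldsymbol s\in N_{\mathbb R_+^{Nm}}(\boldsymbol\lambda)$, the blocks of $r\in\mathcal T\omega$ are
$$
\begin{aligned}
r^y&=\mathcal R^T(\boldsymbol f+\nu+\Lambda^T\boldsymbol\lambda)+B_n\boldsymbol\mu+\rho_\mu L_n\boldsymbol y,& r^\mu&=-B_n^T\boldsymbol y,\\
r^\lambda&=\boldsymbol s+\boldsymbol b-\Lambda x+B_m\boldsymbol z+\rho_zL_m\boldsymbol\lambda,& r^z&=-B_m^T\boldsymbol\lambda .
\end{aligned} \tag{15}
$$
Summing $r^y$ over the players gives $\boldsymbol f+\nu+\Lambda^T\boldsymbol\lambda=(\mathbf 1^T\otimes I_n)r^y$. Hence
$$
B_n\boldsymbol\mu=r^y-\mathcal R^T(\mathbf 1^T\otimes I_n)r^y+\rho_\mu B_nr^\mu .
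$$

Now subtract the second identity in (2) at $k$ from the same identity at $k+1$. The third block row of $\Phi-\mathcal B$ is $[0,0,\boldsymbol\tau_3^{-1},0]$, so (14) gives
$$
\tfrac12B_n^T(\boldsymbol y_k+\boldsymbol y_k')=\boldsymbol\tau_3^{-1}(\boldsymbol\mu_{k+1}-\boldsymbol\mu_k)+r^\mu_{k+1}-r^\mu_k .
$$
After multiplication by $B_n\boldsymbol\tau_3$, the right side is a fixed linear function of $r_{k+1}-r_k$. The matrices $B_n\boldsymbol\tau_3B_n^T$ and $B_n^T$ have the same kernel, so (4) follows. □

### B. Proof of Lemma 2

Normalize $w_*=0$ and $R=1$, so that $\|w_k\|\le1$. Suppose that $h+1$ stages satisfy (8).

In Steps 1 and 2, we fix one of these stages and omit its index. Since $a\le2$, (8) gives $t\epsilon=a\sqrt t\ge C_0/8$. We may therefore assume $t\ge t\epsilon\ge10^4$. Put
$$
p=\lfloor\sqrt t/3\rfloor,\qquad u_k=w_k-w_{k+p}.
$$
Then $p\ge33$ and $a/6\le p\epsilon\le1$. Let $I'$ and $I''$ consist of the first and the last $\lceil t/2\rceil$ indices of the stage.

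*Step 1: The chords $u_k$ are long.* We have
$$
\|u_k-pv_k\|\le\sum_{0\le i<i'<p}\|v_{k+i}-v_{k+i+1}\|.
$$
By (6) and the Cauchy-Schwarz inequality, each summand has mean at most $\epsilon\sqrt{2/t}$ over $k\in I''$. So for some $k\in I''$ the sum is at most $p^2\epsilon/\sqrt{2t}\le p\epsilon/4$, and then $\|u_k\|\ge p\epsilon/4$. Since $\|u_k\|$ is nonincreasing,
$$
\|u_k\|\ge p\epsilon/4\ge a/24\qquad\text{for all }k\in I'. \tag{16}
$$

*Step 2: The chords turn.* For $k\in I'$, let $e_k=u_k/\|u_k\|$. Since $\|u_{k+1}-u_k\|\le2\epsilon$, consecutive vectors $e_k$ differ by at most $16/p<1/2$.

Fix a unit vector $e$. Consider a block of $q=64/\epsilon$ consecutive indices of $I'$, starting at $k_0$. The sum of the chords over this block is $\sum_{0\le i<p}(w_{k_0+i}-w_{k_0+q+i})$, which has norm at most $2p$.

If $|\langle e_k,e\rangle|>1/4$ throughout the block, these inner products all have the same sign. By (16), the sum would then have norm greater than $qp\epsilon/16=4p$. Hence the block contains an index with $|\langle e_k,e\rangle|\le1/4$, and thus at least $p/64$ indices with $|\langle e_k,e\rangle|\le1/2$.

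Disjoint blocks cover at least half of $I'$. Taking $e=e_{k'}$ for each $k'\in I'$, we find that
$$
\mathcal P=\{(k,k')\in I'\times I':|\langle e_k,e_{k'}\rangle|\le1/2\}
$$
has at least $ca|I'|^2$ elements. For a uniformly random pair in $\mathcal P$, each coordinate has density at most $C/a$ relative to the uniform distribution on $I'$.

*Step 3: Chords of different stages are nearly orthogonal.* Choose such a random pair independently in each of the $h+1$ stages. Consider two stages, and mark the data of the later one with a tilde. By (7) and (8), $\tilde t\ge4/\epsilon^2\ge t$.

Put $\Theta_{kl}=\Gamma_{kl}+\Gamma_{k*}+\Gamma_{l*}$. The identity
$$
\langle v_k,w_l\rangle+\langle v_l,w_k\rangle=\Gamma_{k*}+\Gamma_{l*}-\Gamma_{kl}
$$
shows that $|\langle v_k,w_l\rangle|\le\|v_l\|+\Theta_{kl}$. For $k\in I'$ and $l\in\tilde I'$, write $u_k=\sum_{0\le i<p}v_{k+i}$ and $\tilde u_l=w_l-w_{l+\tilde p}$. With (16), this gives
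$$
|\langle e_k,\tilde e_l\rangle|\le\frac{96}{p\epsilon\tilde a}\sum_{0\le i<p}\big(2\tilde\epsilon+\Theta_{k+i,l}+\Theta_{k+i,l+\tilde p}\big). \tag{17}
$$

Any translate of the rectangle $I'\times\tilde I'$ in $\mathbb N^2$ meets fewer than $|I'|+|\tilde I'|$ diagonals. By (5), the sum of $\Gamma$ along each diagonal is at most $4$, and $\sum_k\Gamma_{k*}\le1$. Each $\Theta$ in (17) therefore has mean at most $10(1/t+1/\tilde t)\le20/t$ under the uniform distribution. Under our distribution, its mean is at most $C/(a\tilde at)$. Consequently,
$$
\mathbb E|\langle e_k,\tilde e_l\rangle|\le\frac{C}{\epsilon\sqrt{\tilde t}}+\frac{C}{a^2\tilde a^2\sqrt t}\le\frac{2C}{C_0d^2}.
$$

*Step 4: Counting dimensions.* Among the $2h+2$ chosen unit vectors, there are $2h(h+1)\le d^2$ pairs from different stages. If $C_0$ is large, some realization makes the sum of their absolute inner products less than $1/2$. Within each stage, the absolute inner product is at most $1/2$. The Gram matrix is then strictly diagonally dominant, so the vectors are linearly independent. This contradicts $2h+2>d$. □

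### C. Proofs of Theorems 1(a), 1(b) and 2(a)

Normalize $R=1$. For $0<\delta\le1$, let $D=D(\delta)$ be the least integer with $2^D\ge C_0d^2\delta^{-5}$.

If $a_j\ge\delta$, then $\sqrt{t_j}\ge\delta2^j$. So any set of such indices that are all at least $D$, and at least $D$ apart, satisfies (8). Selecting indices greedily and applying Lemma 2, we obtain:
$$
\{j:a_j\ge\delta\}\text{ is covered by }[0,D)\text{ and }h\text{ intervals of the form }[j_0,j_0+D). \tag{18}
$$

*Proof of Theorem 1(a).* Let $k\in I_j$ satisfy $\|v_k\|\ge\delta/\sqrt k$. Then
$$
\delta^24^j\le k<\sum_{i\le j}t_i=\sum_{i\le j}4^ia_i^2 .
$$
Hence $a_i^2\ge\delta^22^{j-i-1}$ for some $i\le j$. This index satisfies $a_i\ge\delta/2$ and, by (7), $2^{j-i}\le8\delta^{-2}$. Since (6) gives $k<4^{j+1}$, we have
$$
\delta^24^i\le k\le256\,\delta^{-4}4^i .
$$
Apply (18) with $\delta/2$. We may choose the constant in $P$ so that $256\,\delta^{-6}4^{D(\delta/2)}\le P$. The interval $[0,D)$ then accounts only for indices $k\le P$. Each of the other $h$ intervals accounts for indices in one interval $[s,Ps]$. □

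*Proof of Theorem 1(b).* By (6) and the Cauchy-Schwarz inequality, stage $j$ contributes at most $a_j$ to the first sum. It contributes at most $2a_j$ to the second. Indices outside all stages contribute nothing. For $0<\delta_0\le1$, (18) and (7) give
$$
\sum_ja_j=\int_0^\infty|\{j:a_j\ge\delta\}|\,\mathrm d\delta\le\int_0^{\delta_0}Cd\ln\frac{2d}\delta\,\mathrm d\delta+\frac4{\delta_0}.
$$
Take $\delta_0=(d\ln(3d))^{-1/2}$. □

*Proof of Theorem 2(a).* Suppose that $\liminf_kk^\alpha\|v_k\|>0$. As $s\to\infty$, the indices $k\le s$ lie in $O(\ln s)$ stages. One of these stages has
$$
t\ge s^{1-o(1)},\qquad \epsilon\ge s^{-\alpha-o(1)},\qquad a\ge s^{1/2-\alpha-o(1)} .
$$
Choose $\gamma>2\alpha$ with $(2\alpha-1)(1+\gamma^h)<1/2$. Select such a stage $j_i$ for each $s_i=s^{\gamma^i}$, $0\le i\le h$. Then
$$
\begin{aligned}
a_{j_i}^2a_{j_l}^2\sqrt{t_{j_i}}&\ge s_i^{1/2-(2\alpha-1)(1+\gamma^h)-o(1)}\to\infty&&(i\le l),\\
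\epsilon_{j_i}\sqrt{t_{j_l}}&\ge s_i^{\gamma/2-\alpha-o(1)}\to\infty&&(i<l).
\end{aligned}
$$
Since $a_{j_l}\le2$, the second line forces $j_0<\dots<j_h$ for large $s$. These $h+1$ stages contradict Lemma 2. □

### D. Proof of Theorem 4

Constants in this proof may depend on the game and the parameters. By [1, Th. 3] and its proof, which uses the step sizes only through $\Phi\succ0$, we have $w_k\to w_*$ and $\boldsymbol y_k\to\boldsymbol y_*=\mathbf 1\otimes x_*$ for some zero $\omega_*$.

*Step 1: A tail of the orbit is firm.* We use the consensus decomposition of [3]. Let $\boldsymbol\phi=\mathbf 1\otimes\phi+\boldsymbol\phi^\perp$, with $\boldsymbol\phi^\perp$ orthogonal to the consensus subspace. The Jacobian $\mathcal F'(\boldsymbol y_*)$ satisfies
$$
\begin{aligned}
&\langle\mathcal F'(\boldsymbol y_*)\boldsymbol\phi,\mathcal R\boldsymbol\phi\rangle+\tfrac{\rho_\mu}2\|B_n^T\boldsymbol\phi\|^2\\
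&\qquad\ge\eta\|\phi\|^2-(\theta_1+\theta_2)\|\phi\|\|\boldsymbol\phi^\perp\|+\big(\tfrac{\rho_\mu\sigma_1}2-\theta_2\big)\|\boldsymbol\phi^\perp\|^2 .
\end{aligned}
$$
The right side is positive definite by Condition B. By continuity, $\mathcal R^T\mathcal F+\frac{\rho_\mu}2L_n$ is strongly monotone near $\boldsymbol y_*$. Discard finitely many iterations. With the notation of (15), identity (3) gives
$$
\Gamma_{kl}\ge\|v_k-v_l\|_\Phi^2+c\|\boldsymbol y_k-\boldsymbol y_l\|^2+\langle\nu_k-\nu_l,x_k-x_l\rangle+\langle\boldsymbol s_k-\boldsymbol s_l,\boldsymbol\lambda_k-\boldsymbol\lambda_l\rangle, \tag{19}
$$
where all terms are nonnegative. The orbit is therefore firm, and (10) follows from (4) and Theorem 1(b).

*Step 2: A three-point inequality.* We prove the following property, an analogue of angle-boundedness [16]. For all $j,k,l$,
$$
|\langle v_k-v_j,w_l-w_j\rangle_\Phi|\le K\Theta,\qquad \Theta:=\Gamma_{kl}+\Gamma_{kj}+\Gamma_{lj}. \tag{20}
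$$
A hat now denotes subtraction of the value at $j$. By (15), (19) and Lemma 1, the following are $O(\sqrt\Theta)$ at both $k$ and $l$:
$$
\hat v,\quad \hat r,\quad \hat{\boldsymbol y},\quad B_n\hat{\boldsymbol\mu},\quad B_m^T\hat{\boldsymbol\lambda},\quad \hat\nu+\Lambda^T\hat{\boldsymbol\lambda},\quad \hat{\boldsymbol s}+B_m\hat{\boldsymbol z}.
$$

For the normal vectors, write
$$
\langle\hat\nu_k,\hat x_l\rangle=\langle\nu_k,x_l-x_k\rangle-\langle\nu_k,x_j-x_k\rangle-\langle\nu_j,x_l-x_j\rangle .
$$
We have $0\le\langle\nu_k,x_k-x_l\rangle\le\langle\nu_k-\nu_l,x_k-x_l\rangle$, and similarly for the other two terms. Thus $|\langle\hat\nu_k,\hat x_l\rangle|\le\Theta$. In the same way, $|\langle\hat{\boldsymbol s}_k,\hat{\boldsymbol\lambda}_l\rangle|\le\Theta$.

Let $\lambda^\circ$ be the componentwise minimum of the players' multipliers, and let $S$ be the sum of the blocks of $\boldsymbol s$. Then $S\in N_{\mathbb R^m_+}(\lambda^\circ)$. Since $\boldsymbol s\le0$,
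$$
\langle S_k-S_l,\lambda^\circ_k-\lambda^\circ_l\rangle\le\langle\boldsymbol s_k-\boldsymbol s_l,\boldsymbol\lambda_k-\boldsymbol\lambda_l\rangle .
$$
So the same argument gives $|\langle\hat S_k,\hat\lambda^\circ_l\rangle|\le\Theta$.

Each entry of $\hat\lambda^\circ$ lies between the smallest and largest corresponding entries of $\hat{\boldsymbol\lambda}$. Hence $\boldsymbol e:=\hat{\boldsymbol\lambda}-\mathbf 1\otimes\hat\lambda^\circ=O(\sqrt\Theta)$. It follows that
$$
\begin{aligned}
\langle B_m\hat{\boldsymbol z}_k,\hat{\boldsymbol\lambda}_l\rangle&=\langle B_m\hat{\boldsymbol z}_k,\boldsymbol e_l\rangle=-\langle\hat{\boldsymbol s}_k,\hat{\boldsymbol\lambda}_l\rangle+\langle\hat S_k,\hat\lambda^\circ_l\rangle+O(\Theta)=O(\Theta),\\
\langle\Lambda\hat x_k,\hat{\boldsymbol\lambda}_l\rangle&=-\langle\hat x_k,\hat\nu_l\rangle+O(\Theta)=O(\Theta).
\end{aligned}
$$
All these estimates also hold with $k$ and $l$ exchanged. By (15), each term of
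$$
\langle\hat r_k,\hat\omega_l\rangle=\langle\hat r^y_k,\hat{\boldsymbol y}_l\rangle+\langle\hat r^\lambda_k,\hat{\boldsymbol\lambda}_l\rangle-\langle\hat{\boldsymbol y}_k,B_n\hat{\boldsymbol\mu}_l\rangle-\langle\hat{\boldsymbol\lambda}_k,B_m\hat{\boldsymbol z}_l\rangle
$$
is then $O(\Theta)$. Finally, (2) gives
$$
\langle\hat v_k,\hat w_l\rangle_\Phi=\langle\hat r_k,\hat\omega_l\rangle+\langle\hat v_k,\hat r_l-(\mathcal B+\mathcal B^T)\hat\omega_l\rangle .
$$
Since $(\mathcal B+\mathcal B^T)\hat\omega=[\rho_\mu L_n\hat{\boldsymbol y};\rho_zL_m\hat{\boldsymbol\lambda};0;0]=O(\sqrt\Theta)$, we obtain (20).

*Step 3: The stages are short.* Use the $\Phi$-norm, normalize $R=1$, and fix a nonempty stage with data $I,t,\epsilon$. For any $p\ge1$, let
$$
b_k^p=w_k-2w_{k+p}+w_{k+2p}=\sum_{0\le i<p}(v_{k+i}-v_{k+p+i}).
$$
Take the inner product of these two expressions, and apply (20) with base index $k+p+i$. This bounds $\|b_k^p\|^2$ by $K$ times a sum of $12p$ terms $\Gamma_{k+i_1,k+i_2}$ with $0\le i_1,i_2\le2p$. By (5), each term sums over $k\in I$ to at most $(2p\epsilon)^2$. The mean of $\|b_k^p\|/(2p)$ over $I$ is therefore at most $\epsilon\sqrt{12Kp/t}$.

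If $q$ is a power of two, then
$$
v_k-\frac{w_k-w_{k+q}}q=\sum_{p=1,2,4,\dots,q/2}\frac{b_k^p}{2p},
$$
where the sum is empty for $q=1$. Its mean norm is at most $9\epsilon\sqrt{Kq/t}$. Choose the largest such $q\le\max\{1,t/(1296K)\}$. Then some $k\in I$ satisfies
$$
2\|w_k-w_*\|\ge\|w_k-w_{k+q}\|\ge q\epsilon/4\ge c\,t\epsilon .
$$
Since $w_k\to w_*$, we get $t_j\epsilon_j\to0$. For $k\in I_j$,
$$
k\|v_k\|\le\sum_{i\le j}2^{i-j}t_i\epsilon_i\to0. \qquad\square
$$

### E. Proof of Lemma 3

Constants in this proof depend on the algorithm's parameters but not on the frequencies. Let $T$ be either iteration map, translated so that the known fixed point is $0$. For Algorithm 1, use the $\Phi$-norm. In both cases $T$ is firmly nonexpansive.

*Step 1: Reduction to the planar operator.* We claim that there are $K\ge1$, $\varrho_1>0$, and a linear firmly nonexpansive map $T_0$ with a nonzero fixed point, with the following property. For every $\|w\|\le\varrho_1$, writing $v=w-Tw$, there are $\chi$ and $\zeta\in M\chi$ such that
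$$
\|\chi\|\le K\|w\|,\qquad\|\zeta\|\le K\|v\|,\qquad\|w\|\le K(\|\chi\|+\|v\|), \tag{21}
$$
$$
\|Tw-T_0w\|\le K\|\zeta\|,\qquad \|w\|^2-\|Tw\|^2\le K\|v\|^2+2\langle\zeta,\chi\rangle. \tag{22}
$$
For the proximal-point iteration, take $T_0=I$, $\chi=Tw$ and $\zeta=v$.

For the game (12), also center $\omega$ at $\omega_*=[0;\mathbf 1;0;0]$. The first half-step is nonexpansive, so $\|\omega\|\le\|w\|$. For small $\varrho_1$, the original multipliers are therefore positive and their normal cones vanish. By (13),
$$
r=[\mathcal R^T[f;-\ell;x_2];0;0;0]+2\mathcal B\omega,\qquad \chi=(\xi,\ell),\qquad \zeta=(f,-\psi)\in M\chi .
$$
Summing $r^y$ and $r^\lambda$ over the players gives $[f;\lambda_1-\ell;x_2]$ and $-\psi$. These quantities and both consensus errors are thus $O(\|v\|)$. So are $\boldsymbol\mu$ and $\boldsymbol z$, because $B$ is injective for a single edge. Together with (2) and $\|v\|\le\|w\|$, this proves (21).

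Identity (3) gives
$$
\|w\|^2-\|Tw\|^2=\|v\|^2+2\big(\langle\zeta,\chi\rangle+x_2^2+\langle\mathcal B\omega,\omega\rangle+\langle\mathcal B\omega',\omega'\rangle\big).
$$
The last two terms are squared consensus errors, and $\omega'=\omega-v$. This proves the second inequality in (22).

Let $T_0$ be the centered DR map for $H=0$, with the sign constraint on the multipliers removed. In this case $G$ is the indicator of $\{\psi=0\}$, so $T_0$ is linear and firmly nonexpansive. It fixes the vector whose two copies of $\xi$ equal $1$ and whose other entries vanish.

Replace $f$ and player 1's entry $\psi$ by zero, and recompute $r$ and then $w$ from (2). This changes $\omega$ and $w$ by $O(\|\zeta\|)$ and produces a valid first half-step for $T_0$. The second half-step is the same linear operation for both maps, and $T_0$ is nonexpansive. The first inequality in (22) follows.

*Step 2: The residual on a shell.* Put $R_j=\varrho_j/(2K)$, so that (11) applies when $\|w\|\le R_j$. If $R_j/4\le\|w\|\le R_j$, then (11) and (21) give
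$$
\frac{\beta_jR_j}{4K}\le\beta_j\|\chi\|+\|v\|\le(K+1)\|v\|+3\beta_j^2\varrho_j .
$$
For small $\beta_1$, it follows that
$$
\|v\|\ge c\beta_j\varrho_j\qquad\text{whenever }R_j/4\le\|w\|\le R_j. \tag{23}
$$
The fixed point set of $T$ is convex, contains $0$, and misses these shells. It is therefore $\{0\}$, and every orbit converges to $0$.

*Step 3: An orbit stays long in each shell.* Let $V=\mathrm{Fix}\,T_0$. Since $T_0$ is linear and firmly nonexpansive on a finite-dimensional space, $V^\perp$ is invariant and the restriction of $T_0$ to it has norm $q<1$. Let $\pi_k$ be the distance from $w_k$ to $V$, and put $K_1=5K^2$. Whenever $\|w_k\|\le R_j$, (11), (21) and (22) give
$$
\pi_{k+1}\le q\pi_k+K_1\beta_j\|w_k\|,\qquad \|v_k\|\le\pi_k+K_1\beta_j\|w_k\|. \tag{24}
$$

Start at $w_0\in V$ with $\|w_0\|=R_1$. For small $\beta_1$, induction using (24) with $j=1$ shows that, for all $k$,
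$$
\pi_k\le\frac{2K_1\beta_1}{1-q}\|w_k\|,\qquad \|w_{k+1}\|\ge\frac{1+q}2\|w_k\|.
$$
Fix $j$, and let $k_0$ be the first index with $\|w_{k_0}\|\le R_j$. Then $\|w_{k_0}\|\ge R_j/2$. Iterating (24) gives $\|v_{k_0+i}\|\le C(q^i\beta_1+\beta_j)R_j$ for all $i\ge0$. By (22) and (11),
$$
\|w_{k_0}\|^2-\|w_{k_0+k}\|^2\le C(\beta_1^2+k\beta_j^2)R_j^2 .
$$
This is at most $3R_j^2/16$ when $\beta_1\le c$ and $k\le c\beta_j^{-2}$. For such $k$, the point $w_{k_0+k}$ lies in the shell of (23). Since the residual is nonincreasing,
$$
\|v_k\|\ge\|v_{k_0+k}\|\ge c\beta_j\varrho_j=c\varrho_1\beta_1\cdots\beta_j. \qquad\square
$$
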